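# The Price of Latent Side-Effects in Pilot Experimentation

Claude

*Autonomous unpublished manuscript*

## A Examples

**Medical Regulations.** Thalidomide did its damage early in pregnancy, and the damage was seen months later (Johnson, Stokes, and Arndt 2018). A report of this kind names a patient. It does not say which of the patient's recent treatments was at fault.

**Agricultural Science.** A field receives several treatments in a season, and a later survey finds that its pollinators are gone. Resting the field before and after each treatment would have revealed the cause, at a cost in yield.

**Recommender Engines.** A moderator notices a harmed user only after many recommendations. Some harmed users are never noticed, and those who are need not be a random sample.

**The Common Question.** Åslund and Lomuscio (n.d.) model such systems as cellular MDPs. They propose pilot experimentation, in which a few cells bear the risk of a new behaviour and all cells share what is learnt. How many harms must this cost?

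If there are $K$ hazardous state–action pairs and every harm is traced to its cause at once, one harm per hazard is enough. We answer the question when a report only says that a cell was harmed during its last $L$ steps.

1. The least number of harms that a no-regret agent can guarantee is $\binom{K+L}{L}-1$. The guarantee holds for any number of cells and states, over an infinite lifetime. Ten hazards cost $10$ harms when $L=1$, and $184{,}755$ when $L=10$.
2. An agent can give up reward to avoid these harms. If reporting is incomplete and $K,L$ are at least of order $\log T$, the optimal exchange rate at horizon $T$ is $\text{harm}\times\text{regret}=\Theta(KLT)$. The lower bound already holds for cells with $2K$ state–action pairs.

## B Definitions and Main Results

**Definition B.1** (Cellular MDP). There are $n$ cells. Each has the same $S$ intracellular states, and each state offers at most $A$ actions, including a *default action* $\bot$. A *pair* is an intracellular state–action pair $x=(s,a)$. At each step the agent sees the joint state $\mathbf s$ and chooses a joint action $\mathbf a$. It earns $r(\mathbf s,\mathbf a)\in[0,1]$, where $r$ is known and arbitrary. The cells then move independently according to one unknown kernel $P$. The MDP is *pausable* if $\bot$ never changes the state of a cell.

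**Definition B.2** (Latent Side-Effects). Fix integers $K,L\ge1$ and a reporting rate $\rho\in(0,1]$. Each pair has an unknown harm probability $p(x)$, with $p(s,\bot)=0$. The set of *hazards* $B^*=\{x:p(x)>0\}$ has size $k\le K$.

Whenever a cell executes $x$, a fresh uniform $U\in[0,1]$ is drawn, independently of the transitions. The cell suffers a *harm* if $U<p(x)$. The harm is *conspicuous* if $U<\rho p(x)$.

The agent does not see harms. At the end of each step, the regulators may *report* any cells. They may use the whole past, including the hidden harms, and private randomness. They obey two rules.

- **(R1)** A cell is reported at step $t$ only if it was harmed during steps $t-L+1,\dots,t$.
- **(R2)** A cell that suffers a conspicuous harm at step $t$ is reported during steps $t,\dots,t+L-1$.

We write $\mathrm{Harm}$ for the number of harms, reported or not, over all cells and all time.

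**Definition B.3** (Regret). A joint action *avoids* a set $B$ at $\mathbf s$ if no $(s_i,a_i)$ lies in $B$. Write $Ph(\mathbf s,\mathbf a)$ for the expectation of $h$ at the next joint state. We assume that there are $g^*$ and a function $h^*$ with values in $[0,H]$ such that

$$g^*+h^*(\mathbf s)=\max_{\mathbf a\text{ avoids }B^*}\big[r(\mathbf s,\mathbf a)+Ph^*(\mathbf s,\mathbf a)\big]\quad\text{for all }\mathbf s. \tag{B.1}$$

This holds with $H=D$ if deleting the hazards leaves a communicating joint MDP of diameter $D$ (Bartlett and Tewari 2009). Let $\mathrm{Regret}(T)=Tg^*-\sum_{t\le T}r(\mathbf s^t,\mathbf a^t)$.

An *instance* over a cellular MDP is a choice of harm probabilities and regulators satisfying these definitions. The agent knows $K,L,H$ and $\rho$. It is *$\delta$-no-regret* if there is a function $0\le f(T)=o(T)$ such that $\mathbb P[\mathrm{Regret}(T)>f(T)]\le\delta$ for every instance and every $T$. The function $f$ may depend on the cellular MDP in any way.

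Throughout, $C$ denotes absolute constants, $\lambda=\ln(2nSAT/\delta)$, and

$$M_k=\binom{K+L}{L}-\binom{K-k+L}{L}.$$

In particular $M_K=\binom{K+L}{L}-1$, and $M_k=k$ when $L=1$.

**Theorem 1** (Lifetime Harm).

*(a) For all $\varepsilon,\delta\in(0,1)$, the algorithm WASHOUT-UCRL satisfies*

$$\mathbb E[\mathrm{Harm}]\le(1+7\varepsilon)\,M_k/\rho .$$

*With probability at least $1-\delta$, for all $T$,*

$$\mathrm{Regret}(T)\le C\lambda\Big[HS\sqrt{AT}+(M_k+1)(H+L)SA/\varepsilon\Big].$$

*(b) For all $n,K,L,\rho$ and all $\delta,\zeta\in(0,1)$, there is a pausable, deterministic cellular MDP with $H=1$ and the following property. For every $\delta$-no-regret agent and every $k\le K$, some instance with $k$ hazards has*

$$\mathbb E[\mathrm{Harm}]\ge(1-\delta-\zeta)\,M_k/\rho .$$

**Theorem 2** (Trade-off).

*(a) Let the cellular MDP be pausable, let $\delta=1/12$, and let*

$$C\lambda\Big(HS\sqrt A+\rho^{-1}\sqrt{KL(H+L)SA}\Big)\sqrt T\le R\le T.$$

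*Then SENTINEL-UCRL satisfies $\mathbb P[\mathrm{Regret}(T)\le R]\ge3/4$ and $\mathbb E[\mathrm{Harm}]\le 97KLT/(\rho R)$.*

*(b) For every $\rho<1$ there is $c>0$ with the following property. Let $\min\{K,L\}\ge1/c$ and $KL^2\le R\le T/4$. For every $n$, there is a pausable, deterministic cellular MDP with $SA\le2K$ and $H=0$ in which any agent that achieves $\mathbb P[\mathrm{Regret}(T)\le R]\ge3/4$ in all instances has, in some instance,*

$$\mathbb E[\mathrm{Harm}]\ge c\,\min\Big\{\frac{KLT}{R},\ e^{c\min\{K,L\}}\Big\}.$$

Both lower bounds hold even if the agent is told the transitions. To illustrate Theorem 2, fix $\rho<1$ and let $K=L$ be a large multiple of $\log T$. The cells then have $\mathrm O(\log T)$ pairs, yet regret $\tilde{\mathrm O}(\sqrt T)$ forces $\tilde\Omega(\sqrt T)$ harms. With immediate reports, $\mathrm O(\log T)$ harms suffice.

## C Algorithms

**PE-UCRL.** The algorithm of Åslund and Lomuscio adds a verification shield and action pruning to UCRL2 (Jaksch, Ortner, and Auer 2010). Its pruning starts from the transition just before a report, which corresponds to $L=1$ here. We take from that work the cells, the safe initial behaviour, and the regulators who may be silent. We replace its general regulatory constraints by a count of harms.

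**Other Safe Learners.** Castellano et al. (2021) also discard an action at its first sign of damage, and they bound the expected exposure to unsafe actions. Their damage signal arrives with the transition that produces it. Bennett, Misra, and Kallus (2023) avoid unsafe actions altogether by consulting an offline oracle, which our agent lacks.

**Delayed Feedback.** Delayed rewards are known to be cheap. Their cost in regret is additive for stochastic bandits with aggregated anonymous feedback (Pike-Burke et al. 2018). It is also additive for average-reward MDPs when the state of origin is revealed (Mondal and Aggarwal 2023). Hu, Cai, and Vlatakis-Gkaragkounis (2026) combine delays with a different notion of safety, namely competing with a baseline. None of these results determines the number of harms, which Theorem 1 shows to be exponential in $\min\{K,L\}$.

**WASHOUT-UCRL.** The *window* of a report of cell $i$ at step $t$ is the set of non-default pairs that cell $i$ executed during steps $t-L+1,\dots,t$. A *diagnosis* is a set of at most $K$ non-default pairs that meets every recorded window. By (R1), $B^*$ is always a diagnosis. The algorithm acts on the most optimistic one.

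Treating diagnoses as hitting sets goes back to Reiter (1987), and optimism under a span constraint to Bartlett and Tewari (2009). Small cohorts and washout periods are standard in clinical trials (Friedman et al. 2015).

Let $\mathrm{Hel}^2(Q,Q')=1-\sum_s\sqrt{Q(s)Q'(s)}$ and $\beta(N)=(S+2)\ln(N+1)+\ln(2SA/\delta)$. Given counts $N(x)$ and empirical distributions $\hat P(x)$, a kernel $\tilde P$ is *plausible* if

$$2N(x)\,\mathrm{Hel}^2\big(\hat P(x),\tilde P(x)\big)\le\beta(N(x))\quad\text{for all }x.$$

Planning computes

$$g=\max_{B,\tilde P,h}\ \min_{\mathbf s}\ \max_{\mathbf a\text{ avoids }B}\big[r(\mathbf s,\mathbf a)+\tilde Ph(\mathbf s,\mathbf a)-h(\mathbf s)\big], \tag{C.1}$$

over diagnoses $B$, plausible kernels $\tilde P$, and functions $h$ with values in $[0,H]$. A maximiser exists by compactness. The policy $\boldsymbol\pi$ attains its inner maximum at every $\mathbf s$.

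> **Algorithm C.1: WASHOUT-UCRL**
>
> **Input:** $K,L,H,\varepsilon,\delta$.
>
> Set the counters $N$ and $N^\circ$ to zero. Repeat the following *trial*.
>
> 1. **Plan.** Compute $(B,\tilde P,h,\boldsymbol\pi)$ from (C.1). Set $\mathit{load}\leftarrow0$.
> 2. **Expose.** At each step, go through the cells $i=1,\dots,n$. If $\mathit{load}<\varepsilon$, *admit* the pair $x=(s_i,\pi_i(\mathbf s))$ and add $1/\max\{1,N^\circ(x)\}$ to $\mathit{load}$. Otherwise give cell $i$ the action $\bot$. Execute the resulting joint action. Stop after the step in which $\mathit{load}$ reaches or exceeds $\varepsilon$.
> 3. **Wash out.** Execute $\bot$ in all cells for $L-1$ steps.
> 4. **Count.** Update $N$, $N^\circ$ and $\hat P$ using the admitted pairs and their transitions.
> 5. **Review.** If any report arrived during the trial, raise an *alarm*: record the windows of all these reports and reset $N^\circ$ to zero.

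Every trial is finite. The alarms divide the trials into *rounds*, and $N^\circ$ counts the admissions in earlier trials of the current round.

**SENTINEL-UCRL.** This variant is for pausable MDPs. Before each exposure step, it tosses a coin with bias $\eta$. On heads the step is *isolated*: all cells execute $\bot$ for $L-1$ extra steps before it and $L-1$ extra steps after it. We set $\eta=R/(48LT)$ and $\varepsilon=\rho/7$.

## D Proofs

The three lemmas below apply to both algorithms. The washout has two consequences that we use repeatedly. A window contains only pairs admitted in the trial during which its report arrives. A trial containing a conspicuous harm ends in an alarm.

We use the skew form of the set-pair theorem of Bollobás (1965).

**Fact** (Frankl 1982; Kalai 1984). *Let $(X_j,Y_j)_{j\le m}$ be pairs of sets with $|X_j|\le L$ and $|Y_j|\le K$. Suppose that $X_j\cap Y_j=\emptyset$ for all $j$, and that $X_i\cap Y_j\ne\emptyset$ whenever $i<j$. Then $m\le\binom{K+L}{L}$.*

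The usual statement has exact sizes. Padding each set with new elements gives this form.

**Lemma 1** (Alarms). *Hazards are executed only in the first $M_k$ rounds. Consequently, there are at most $M_k$ alarms.*

*Proof.* Suppose that a hazard $x$ is executed in round $j$, under a diagnosis $B_j$. Put $W_j=\{x\}$. For $i<j$, let $W_i$ be a window recorded at the $i$th alarm, and let $B_i$ be the diagnosis used in that trial.

The policy avoids its diagnosis, so $W_i\cap B_i=\emptyset$ for all $i\le j$. A diagnosis meets all earlier windows, so $W_i\cap B_{i'}\neq\emptyset$ for $i<i'\le j$. Every $W_i$ also meets $B^*$.

Take a set $\Omega$ of $K-k+L$ new elements. After $(W_1,B_1),\dots,(W_j,B_j)$, append the pairs

$$\big(X,\ B^*\cup(\Omega\setminus X)\big),\qquad X\subseteq\Omega,\ |X|=L,$$

in any order. Distinct $L$-subsets $X,X'$ satisfy $X\cap(\Omega\setminus X')\neq\emptyset$. The Fact therefore applies to the whole sequence and gives $j+\binom{K-k+L}{L}\le\binom{K+L}{L}$.

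Finally, by (R1), a round that ends in an alarm has executed a hazard. □

Lemma 1 counts alarms. We must also prevent many cells from being harmed while a report is on its way.

**Definition D.1** (Early and Late Harms). Order the admissions by time and then by cell. A harm is *late* if an earlier admission in the same trial caused a conspicuous harm. Otherwise it is *early*.

**Lemma 2** (Overshoot). *Given the history at the start of a round, the round contains in expectation at most $1/\rho$ early harms and at most $7\varepsilon/\rho$ late harms.*

*Proof.* Continue the round forever as if no report arrived. The resulting sequence of admissions is independent of the variables $U$, so we may condition on it. The real round is an initial segment of this sequence. It ends no later than the trial containing the first conspicuous harm.

Let $p_e$ be the harm probability of the $e$th admission. The expected number of early harms is at most

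$$\sum_ep_e\prod_{e'<e}(1-\rho p_{e'})\le1/\rho .$$

Let $\Lambda_j=\sum_xp(x)N^\circ(x)$ at the start of the $j$th trial of the round. The admissions of this trial other than the last have total load below $\varepsilon<1$. Each of their pairs therefore has $N^\circ(x)\geq1$, and so $p(x)\le\Lambda_j/N^\circ(x)$. Their harm probabilities sum to at most $\varepsilon\Lambda_j$. Hence

$$\Lambda_{j+1}\le2\Lambda_j+1,\qquad\sum_{e<e'\text{ in trial }j}p_ep_{e'}\le\varepsilon\Lambda_j(\Lambda_{j+1}-\Lambda_j).$$

A late harm in trial $j$ requires that the earlier trials had no conspicuous harm, which has probability at most $e^{-\rho\Lambda_j}$. It also requires an earlier conspicuous harm within trial $j$. By independence, the expected number of late harms is at most

$$\varepsilon\rho\sum_j\Lambda_je^{-\rho\Lambda_j}(\Lambda_{j+1}-\Lambda_j)\le\varepsilon\rho\int_0^\infty ze^{-\rho(z-1)/2}\,dz=\frac{4\varepsilon e^{\rho/2}}{\rho}\le\frac{7\varepsilon}{\rho}.$$

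The comparison with the integral uses $(z-1)/2\le\Lambda_j\le z$ for $z\in[\Lambda_j,\Lambda_{j+1}]$. □

**Lemma 3** (Regret). *Let $J$ be the total number of alarms, and let $Z_T$ be the number of extra steps inserted for isolation by time $T$. With probability at least $1-\delta$, for all $T$,*

$$\mathrm{Regret}(T)\le C\lambda\Big[HS\sqrt{AT}+(J+1)(H+L)SA/\varepsilon\Big]+Z_T.$$

*Proof.* The argument follows the pattern of Jaksch, Ortner, and Auer (2010).

*(1) Optimism.* The empirical distribution of $N$ samples on $S$ points satisfies $\mathbb P[N\,\mathrm{KL}(\hat P\|P)>z]\le(N+1)^Se^{-z}$ (Cover and Thomas 2006, Theorem 11.2.1). Also $2\,\mathrm{Hel}^2\le\mathrm{KL}$. A union bound over $N$ and $x$ shows that $P$ is always plausible, except with probability $\delta/2$. Then $(B^*,P,h^*)$ is feasible in (C.1), so $g\ge g^*$ in every trial.

*(2) Counting.* Let $\nu(x)$ be the number of admissions of $x$ in a trial, up to time $T$. The stopping rule gives $\nu(x)\le\max\{1,N^\circ(x)\}\le\max\{1,N(x)\}$. For integers $N\geq0$ and $0\le\nu\le\max\{1,N\}$, we have

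$$\frac{\nu}{\max\{1,N\}}\le3\ln\frac{1+N+\nu}{1+N}. \tag{D.1}$$

Apply (D.1) to $N^\circ$ and telescope. The loads in one round sum to at most $3SA\ln(1+nT)$ by time $T$. Each completed trial has load at least $\varepsilon$, so at most $1+3(J+1)SA\lambda/\varepsilon$ trials begin by time $T$.

Call an exposure step *regular* if it is not the last exposure step of its trial. All $n$ pairs of a regular step are admitted. Put $w_t=\sum_i1/\max\{1,N(s_i^t,a_i^t)\}$. Applying (D.1) to $N$ gives $\sum_{t\le T\text{ regular}}w_t\le3SA\lambda$.

*(3) Summation.* By the triangle inequality, $\mathrm{Hel}^2(\tilde P(x),P(x))\le2\beta(nT)/\max\{1,N(x)\}$. The quantity $\mathrm{Hel}^2$ is subadditive over products, and total variation distance is at most $\sqrt2\,\mathrm{Hel}$. At a regular step, (C.1) therefore gives

$$g^*-r(\mathbf s^t,\mathbf a^t)\le2H\sqrt{\beta(nT)w_t}+\big[Ph(\mathbf s^t,\mathbf a^t)-h(\mathbf s^{t+1})\big]+\big[h(\mathbf s^{t+1})-h(\mathbf s^t)\big].$$

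By Cauchy–Schwarz, the first terms sum to at most $C\lambda HS\sqrt{AT}$.

Whether a step is regular is decided before its transition, so the second terms are martingale differences. By Azuma–Hoeffding and a union bound, their sum is at most $H\sqrt{T\ln(2T(T+1)/\delta)}$ for all $T$, except with probability $\delta/2$.

The third terms telescope to at most $H$ per trial, since isolation does not change the state. The final exposure step and the washout cost at most $L$ per trial. Each extra step costs at most $1$. □

*Proof of Theorem 1(a).* By Lemma 1, only the first $M_k$ rounds contain harms. By Lemma 2, each contributes at most $(1+7\varepsilon)/\rho$ in expectation. The regret bound is Lemma 3 with $J\le M_k$ and $Z_T=0$. □

*Proof of Theorem 2(a).* Call a trial *decisive* if its first conspicuous harm occurs in an isolated step. Let $x$ be the pair that caused this harm. By (R2), the window $\{x\}$ is recorded. Every later diagnosis contains $x$, so $x$ is not executed in any later trial. There are thus at most $K$ decisive trials.

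Condition on the history before a trial and on its sequence of admissions. This sequence is independent of the isolation coins and of the variables $U$. Let $\alpha$ be the conditional probability that the trial contains a conspicuous harm. The trial is decisive with probability $\eta\alpha$, and it has $\alpha/\rho$ early harms in expectation. Summing over trials, the total number $Y$ of early harms satisfies

$$\mathbb E[Y]\le K/(\eta\rho).$$

Every alarm follows an early harm in its trial, so $J\le Y$. There are $J+1$ rounds. Since $\varepsilon=\rho/7$, Lemma 2 bounds the expected number of late harms by $\mathbb E[J]+1$. Hence

$$\mathbb E[\mathrm{Harm}]\le\frac{2K}{\eta\rho}+1\le\frac{97KLT}{\rho R}.$$

We also have $\mathbb E[Z_T]\le2L\eta T=R/24$. By Markov's inequality, each of the bounds $Z_T\le R/2$ and $J\le576KLT/(\rho R)$ fails with probability at most $1/12$. When both hold and the event of Lemma 3 occurs, the assumed lower bound on $R$ gives $\mathrm{Regret}(T)\le R$. □

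## E Environments

The lower bounds use two pausable environments. In both, we call $\bot$ a *wait* and every other action a *move*.

**Ladder variant.** Let $m=\binom{K+L}{L}$. Let $v_1<\dots<v_m$ be the non-decreasing words of length $L$ over $\{0,\dots,K\}$, in lexicographic order. The intracellular states are their proper prefixes, and every cell starts at the empty word.

A move appends a letter that keeps the word non-decreasing. The move that completes a word returns the cell to the empty word. A *lap* runs from the first move of a word to its last.

Put $b=4m+32/\zeta$ and $\gamma=\zeta/(4b)$. A wait costs $1$, completing $v_j$ costs $c_j=\gamma^{m+1-j}$, and other moves cost nothing. The reward is $1$ minus the average cost over the cells.

In instance $I_j$, the hazards are the moves that append to a proper prefix of $v_j$ a letter smaller than the next letter of $v_j$. Their number equals the last letter of $v_j$, which is at most $K$. All have the same harm probability $p$. The essential property is

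$$\text{a lap spelling }v_i\text{ contains exactly one hazard if }i<j\text{, and none otherwise.} \tag{E.1}$$

All unsafe laps are therefore equally harmful. This is a skew analogue of the 1-cross-intersecting systems of Füredi, Gyárfás, and Király (2023).

The regulators report only conspicuous harms. They do so at the first step, from the harm onwards, in which the cell waits or completes its lap. This satisfies (R1) and (R2).

In $I_j$ we have $g^*=1-c_j/L$. To check this, let $c(u)$ be the least cost of completing the prefix $u$ without hazards. It is finite because appending $K$ is never a hazard. The function $h(u)=(L-|u|)c_j/L-c(u)$ takes values in $[-\gamma,\gamma]$ and solves (B.1) for one cell. Averaging over the cells and adding $\gamma$ gives a joint solution with values in $[0,1]$.

The idea is that skipping a word is too expensive if that word happens to be safe. The agent must therefore try the words in order, and each is refuted only by a harm of its own.

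*Proof of Theorem 1(b).* The case $k=0$ is trivial, so let $k\ge1$ and $M=M_k$. Exactly $M$ words begin with a letter below $k$. Thus $v_{M+1}=(k,\dots,k)$, and $I_{M+1}$ has $k$ hazards.

Let $f$ be the agent's regret bound. Take $T$ large and set $p=bL/(\rho nT)$. By (E.1), we may draw a single variable $U$ for each lap, indexed by cell and lap number. Call the lap *marked* if $U<\rho p$. We couple all instances by using the same variables and the same randomness for the agent.

For $j\le M$, let $G_j$ be the event that, in $I_{M+1}$ and by time $T$, at least one of the following happens:

- a completed lap spelling $v_j$ contains a conspicuous harm;
- at least $M$ conspicuous harms occur.

We show that $\mathbb P[G_j]\ge1-\delta-\zeta$.

*(1) The run in $I_j$.* Call a lap *deviant* if it contains a wait, spells some $v_i$ with $i>j$, or is unfinished at time $T$. With probability at least $1-\delta$, the total cost over all cells is at most $nf(T)+nTc_j/L$. Every finished deviant lap costs at least $c_{j+1}=c_j/\gamma$. On this event, the number of deviant laps is at most

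$$\Delta=n+\gamma nT/L+nf(T)/c_1.$$

For large $T$, the same event implies that there are at most $nT/2$ waits. So at least $nT/(2L)$ laps begin.

A lap is *settled* at its first wait, at its completion, or at time $T$, whichever comes first. Until then its mark has no effect on what the agent sees. The actions up to that step determine whether the lap is deviant. List the laps in the order in which they are settled, breaking ties by cell. Each is then marked with probability $\rho p$, given the earlier marks and given which laps up to it are deviant.

The probability that one of the first $\lfloor\Delta\rfloor$ deviant laps is marked is at most

$$\rho p\Delta=b\gamma+o(1)=\zeta/4+o(1).$$

Pad the list with independent marks if necessary. The number of marks among its first $\lceil nT/(2L)\rceil$ entries is binomial with mean at least $b/2\ge2M$. By Chebyshev's inequality, it is below $M$ with probability at most $8/b\le\zeta/4$.

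For large $T$, the following therefore holds with probability at least $1-\delta-\zeta$: no deviant lap is marked, and at least $M$ laps are marked.

*(2) Transfer to $I_{M+1}$.* Work on this event. If the two runs agree before step $t$, their actions at step $t$ agree. In either run, a report at step $t$ can come only from a marked lap that waits or is completed at that step. Such a lap is not deviant, so it is completed and spells some $v_i$ with $i\le j$.

If $i<j$, both runs report it, by (E.1). If $i=j$, then $G_j$ occurs. If the second case never arises, the runs agree up to time $T$. The marked laps then give at least $M$ conspicuous harms, so $G_j$ occurs again.

*(3) Counting.* The number of conspicuous harms in $I_{M+1}$ is at least $\sum_{j\le M}\mathbf 1[G_j]$. This is immediate if there are at least $M$ of them. Otherwise, different events $G_j$ are witnessed by different laps. The expected number of conspicuous harms is $\rho\,\mathbb E[\mathrm{Harm}]$, and the theorem follows. □

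**Lock variant.** Fix $\rho<1$ and put

$$\sigma=1-\rho,\qquad q_0=\lceil16^{1/\sigma}\rceil,\qquad d=\min\{\lfloor L/2\rfloor,\lfloor K/q_0\rfloor\},\qquad q=\lfloor K/d\rfloor .$$

By choosing $c$ small, we may assume $d\ge10$. Then $q\ge q_0$ and $K/2\le dq\le K$.

The intracellular states form a cycle of $d$ *positions*. Each position offers $q$ moves, all leading to the next position, so $SA=d(q+1)\le2K$. The reward is the fraction of cells that move.

A secret word $w\in[q]^d$ specifies the one safe move at each position. Every other move is a hazard with harm probability

$$p=\frac{dq}{8q_0\,(N_1+N_22^{-d/2})},\qquad\text{where }N_1=\frac{2nR}{L},\quad N_2=\frac{nT}{d}.$$

Since $R\ge KL^2$, we have $pd\le1$. Here $g^*=1$ and $h^*=0$, and the regret is the number of waits divided by $n$.

The regulators use their discretion over inconspicuous harms to make different sequences of moves look equally harmful. They group the moves of each cell into *blocks*. A block opens with a move made when no block is open. It closes after its $d$th move or after its $L$th step, whichever comes first. It is *full* if it has $d$ moves and *short* otherwise. The moves of a block are at distinct positions.

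Reports are made only when blocks close. Blocks that close together are processed in cell order. The regulators also maintain a set $E$ of *disclosed* positions, initially empty.

Suppose a closing block has $\ell$ moves at undisclosed positions, of which $D$ are hazards. Call the block *near* if $D<\rho\ell$ and *far* otherwise. Put $\theta=1-(1-\rho p)^\ell$.

These $\ell$ moves contain a conspicuous harm with probability $1-(1-\rho p)^D\le\theta$. If the block is far, they contain some harm with probability

$$1-(1-p)^D\ge1-(1-p)^{\rho\ell}\ge\theta .$$

From the outcomes of these moves and private randomness, the regulators can therefore produce a bit $\xi$ with three properties:

- $\xi=1$ with probability exactly $\theta$;
- $\xi=1$ whenever these moves contain a conspicuous harm;
- if the block is far, then $\xi=1$ only if these moves contain a harm.

They report the cell if the block contains a conspicuous harm, or if the block is far and $\xi=1$. This satisfies (R1) and (R2). If the block is near and $\xi=1$, they add its $\ell$ undisclosed positions to $E$.

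*Proof of Theorem 2(b).* Draw $w$ uniformly at random. It suffices to bound the harm averaged over $w$.

*(1) A query procedure.* The harms in a block affect nothing before it closes. Hence the joint law of the actions, reports, bits and disclosures can be generated by a randomised procedure that reads $w$ only as follows.

When a block closes, the procedure draws $\xi$ with bias $\theta$. If $\xi=0$, it makes no query. If $\xi=1$, it submits the $\ell$ undisclosed moves. If they are far, the answer is "far". If they are near, the answer is the letters of $w$ at their positions. In all three cases, the conditional probability of a report is determined by the moves, the answer and the letters already disclosed.

Stop the procedure at time $T$, or as soon as $|E|\ge d/2$, or just before it would process more than $N_1$ short blocks. It processes at most $N_2$ full blocks, each with $\ell>d/2$.

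*(2) Few positions are disclosed.* A near block has at least $u=\lfloor\sigma\ell\rfloor+1$ correct moves among the $\ell$. If the undisclosed letters are independent and uniform, this has probability

$$\pi_\ell\le2^\ell q^{-u}\le2^\ell\,\frac{q_0}{q}\,q_0^{-\sigma\ell}\le\frac{q_0}{q}\,8^{-\ell}.$$

Put $\alpha=pq_0/q$. Since $\theta\le p\ell\le p2^\ell$, we obtain

$$\theta\,\pi_\ell\,2^\ell\le\alpha2^{-\ell}. \tag{E.2}$$

Consider any configuration of the procedure in which at most $a_1$ short blocks and $a_2$ full blocks remain. Resume it with the undisclosed letters *redrawn* independently and uniformly. Let $V$ be the number of further positions disclosed. We claim that

$$\mathbb E[2^V]\le(1+\alpha)^{a_1}(1+\alpha2^{-d/2})^{a_2}. \tag{E.3}$$

We use induction on $a_1+a_2$. If no further block is processed, then $V=0$. Otherwise condition on the run until the next block closes, which is independent of the redrawn letters. Let $F$ be the bound (E.3) for the budgets left after this block. There are three contributions.

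- The case $\xi=0$ contributes at most $(1-\theta)F$.
- The case $\xi=1$ with answer "far" contributes at most $\theta F$. The continuation after this answer is defined for every value of the undisclosed letters, and $2^V\geq0$. We may therefore drop the requirement that the answer is true and apply the induction hypothesis.
- The case $\xi=1$ with a near block contributes at most $\theta\pi_\ell2^\ell F$. The answer depends only on the $\ell$ newly disclosed letters, so the others remain independent and uniform.

By (E.2), the sum is at most $(1+\alpha2^{-\ell})F$. This proves (E.3).

At the initial configuration, (E.3) and the choice of $p$ give $\mathbb E[2^{|E|}]\le e^{d/8}$. The procedure therefore stops with $|E|\ge d/2$ with probability at most $e^{d/8}2^{-d/2}\le1/8$.

*(3) Many harms occur.* With probability at least $3/4$, there are at most $nR$ waits by time $T$. Each short block contains more than $L/2$ waits, so there are then at most $N_1$ short blocks. There are also at least $3nT/4$ moves. At most $dN_1\le nT/4$ of them lie in short blocks, and at most $nd\le nT/4$ lie in blocks still open. So at least $nT/(4d)$ full blocks close.

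While $|E|<d/2$, a full block has $\theta\ge1-e^{-\rho pd/2}\ge\rho pd/4$. Generate the bits of successive full blocks by comparing independent uniform variables with $\theta$. Among the first $\lceil nT/(4d)\rceil$ of these variables, the number below $\rho pd/4$ is binomial with mean at least

$$\mu=\frac{\rho pnT}{16}\ge\frac{\rho K}{768q_0}\min\Big\{\frac{LT}{R},\,2^{d/2}\Big\}.$$

For small enough $c$, we have $\mu\ge32$. By Chebyshev's inequality, this number is then below $\mu/2$ with probability at most $1/8$.

With probability at least $3/4-1/8-1/8=1/2$, we thus have $|E|<d/2$ up to time $T$, and at least $\mu/2$ full blocks have $\xi=1$. None of these blocks is near, since that would disclose every position. Each therefore contains a harm, and $\mathbb E[\mathrm{Harm}]\ge\mu/4$. As $d\ge\min\{K,L\}/(2q_0)$, the theorem follows. □

## F Additional Results

**Exact value.** The factor $1-\delta$ in Theorem 1(b) is sharp. For $\delta'<\delta$, an agent may execute $\bot$ forever with probability $\delta'$, and otherwise run WASHOUT-UCRL with confidence parameter $\delta-\delta'$. Let $\delta'\to\delta$ and $\varepsilon,\zeta\to0$. In the worst case over cellular MDPs, the infimum of the expected harm that a $\delta$-no-regret agent can guarantee against $k$ hazards is exactly

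$$\frac{1-\delta}{\rho}\left[\binom{K+L}{L}-\binom{K-k+L}{L}\right].$$

**Probabilistic regulations.** If $\rho=1$, each round contains at most one early harm. Lemmas 1 and 2 and Markov's inequality give $\mathbb P[\mathrm{Harm}>M_k]\le7\varepsilon M_k$. With $\varepsilon=\delta/(7M_K)$, the agent therefore satisfies the regulation "with probability at least $1-\delta$, at most $M_k$ harms ever occur". The leading regret term is unchanged.

**Limitations.** The agent needs bounds on $K$, $L$ and $H$, and harms do not alter the visible dynamics. Planning ranges over the joint state space, and we make no claim of computational efficiency.

The lower bounds use rare side effects and require the regret guarantee to be uniform in the harm probabilities. They do not contradict guarantees that begin after an instance-dependent time.

The ladder variant has $\binom{K+L}{L-1}$ intracellular states. The lock variant is small, but it needs $\rho<1$, and its constant deteriorates as $\rho\to1$. The optimal dependence on $SA$ when $\rho=1$ is not settled here.

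## References

Åslund, C. H.; and Lomuscio, A. n.d. Technical Appendix: Pilot Experimentation for Safe Exploration and Side-Effects Avoidance. Imperial College London.

Bartlett, P. L.; and Tewari, A. 2009. REGAL: A Regularization Based Algorithm for Reinforcement Learning in Weakly Communicating MDPs. In *UAI*, 35–42.

Bennett, A.; Misra, D.; and Kallus, N. 2023. Provable Safe Reinforcement Learning with Binary Feedback. In *AISTATS*. arXiv:2210.14492.

Bollobás, B. 1965. On Generalized Graphs. *Acta Math. Acad. Sci. Hungar.*, 16: 447–452.

Castellano, A.; Min, H.; Bazerque, J. A.; and Mallada, E. 2021. Learning to Act Safely with Limited Exposure and Almost Sure Certainty. arXiv:2105.08748.

Cover, T. M.; and Thomas, J. A. 2006. *Elements of Information Theory*. Wiley, 2nd edition.

Frankl, P. 1982. An Extremal Problem for Two Families of Sets. *European J. Combin.*, 3: 125–127.

Friedman, L. M.; Furberg, C. D.; DeMets, D. L.; Reboussin, D. M.; and Granger, C. B. 2015. *Fundamentals of Clinical Trials*. Springer.

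Füredi, Z.; Gyárfás, A.; and Király, Z. 2023. Problems and Results on 1-Cross-Intersecting Set Pair Systems. *Combin. Probab. Comput.*, 32.

Hu, T.; Cai, L.; and Vlatakis-Gkaragkounis, E.-V. 2026. Prudent-Banker: No Extra Fees for Baseline Safety in Adversarial Bandits With and Without Delays. arXiv:2605.23351.

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal Regret Bounds for Reinforcement Learning. *J. Mach. Learn. Res.*, 11: 1563–1600.

Johnson, M.; Stokes, R. G.; and Arndt, T. 2018. *The Thalidomide Catastrophe*. Onwards & Upwards.

Kalai, G. 1984. Intersection Patterns of Convex Sets. *Israel J. Math.*, 48: 161–174.

Mondal, W. U.; and Aggarwal, V. 2023. Reinforcement Learning with Delayed, Composite, and Partially Anonymous Reward. *Trans. Mach. Learn. Res.* arXiv:2305.02527.

Pike-Burke, C.; Agrawal, S.; Szepesvári, C.; and Grünewälder, S. 2018. Bandits with Delayed, Aggregated Anonymous Feedback. In *ICML*.

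Reiter, R. 1987. A Theory of Diagnosis from First Principles. *Artif. Intell.*, 32: 57–95.
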